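# Scheduled proximal observers need a polylogarithmic dwell time for three or more integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximal observer corrects its prediction by minimizing a weighted distance plus a convex loss of the current residual. This paper asks whether the weights and losses can be scheduled in advance so that a chain of $n$ integrators is tracked despite sparse measurement impulses of arbitrary size. For $n\ge3$ we prove that every schedule fails, even if the dense noise is arbitrarily small and impulses near time $t$ must be of order $(\log t)^{1/5}$ samples apart. The cause is not nominal instability: for every $n$, some schedule with bounded corrections converges globally in finite time on clean data. For $n=3$, a dwell time of order $\log t$ is sufficient. For $n=2$, an explicit schedule tolerates the optimal dwell time of three samples.

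## 1 Introduction

A recursive estimator is usually protected against corrupted data by limiting the correction that one measurement can produce. The proximal observers of Bako, Nadri, Andrieu and Zhang [1] achieve this through a convex Lipschitz loss, and leave a time-varying sequence of weights to the designer. The error bound under impulses in [1] assumes an exponentially stable plant. With a Lipschitz loss, the linear convergence theorem of [1] forces the free motions to be bounded. The constant-velocity and constant-acceleration tracking models are thus not covered.

Earlier work related to these models falls into three groups. The first concerns robust filters. Clipped or reweighted Kalman updates bound the influence of a single measurement [2,3]. Saturation levels adapted to the data appear in [4], and marginally stable plants with corruptions at random times are treated in [5] by other estimators. The second group concerns time-invariant saturated loops in continuous time. Saturated linear feedback cannot globally stabilize three integrators [6,7], and does not make two integrators input-to-state stable [8]. The third group shows that time-varying memoryless gains can stabilize linear loops which constant gains cannot [9,10,11].

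The third group suggests that a good schedule might remove the obstructions found by the second. The present paper examines this under the attack model of the simulations in [1], a minimum dwell time between impulses. The results are as follows.

- For $n\ge3$, no schedule of weights and convex losses is secure against a constant dwell time, or even a dwell time of order $(\log t)^{1/5}$ (Theorem 1).
- For $n=2$, dwell time 3 is tolerated, and this is optimal (Theorem 2).
- For every $n$, scheduling does remove the nominal obstruction (Theorem 3). Theorem 1 therefore has a different cause from the results of [6,7].
- For $n=3$, a dwell time of order $\log t$ is tolerated (Theorem 4).

The lower bound follows the volume of reachable sets, an idea familiar from data-rate theorems [12]. Here the plant preserves volume, so all growth must come from the attack. The main difficulty is that the observer may fold a reachable set into thin sheets and then collapse them.

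### 1.1 Outline of the paper

Section 2 states the problem. Section 3 proves the lower bound, and Section 4 gives the three constructions. Two technical lemmas are proved in the appendix.

### 1.2 Notation

$\|\cdot\|$ is the Euclidean norm, $B$ its unit ball, and $|S|$ the volume of $S$. The diameter of $S$ in a seminorm $p$ is $\operatorname{diam}_pS$. The function $\mathrm{Sat}_h$ is the projection of $\mathbb R$ onto $[-h,h]$. The letter $C$ denotes constants that may change from line to line.

### 1.3 Mathematical preliminaries

For a bounded measurable set $S$, put $\omega_S(h)=|(S+h)\setminus S|=\frac12\|1_{S+h}-1_S\|_{L^1}$. This function is even, continuous and subadditive, and $|\omega_S-\omega_{S'}|\le|S\triangle S'|$.

Let $Y\subset\mathbb R^n$ be a symmetric convex body, with norm $\|\cdot\|_Y$. We use three facts.

- **(P1)** If $w=\max_{z\in Y}a^\top z>0$, then $|Y\cap\{|a^\top z-y|\le\delta\}|\le n\delta|Y|/w$ for all $y$.
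- **(P2)** If $Y'\supset Y$ is symmetric and convex and $Y'\not\subset\Lambda Y$, then $|Y'|\ge\Lambda|Y|/n$.
- **(P3)** If $\sum_t[-b_t,b_t]\subset Y$, then $\sum_t\|b_t\|_Y\le n$.

For (P1) and (P2), recall that the central section is the largest of its parallel sections, and inscribe a double cone over it. For (P3), an Auerbach basis gives functionals $l_1,\dots,l_n$, bounded by 1 on $Y$, with $\|b\|_Y\le\sum_i|l_i(b)|$.

## 2 Secure estimation problem for integrator chains

Let $N$ be the $n\times n$ upper shift, $A=I+N$ and $c=(1,0,\dots,0)^\top$. Consider
$$x_t=Ax_{t-1},\qquad y_t=c^\top x_t+\nu_t+\zeta_t,\qquad t\ge1.$$
Every observable single-output pair whose only eigenvalue is 1 has this form in suitable coordinates. The noise $\nu$ is dense and bounded. The nonzero entries of $\zeta$, called impulses, have arbitrary values. Given a nondecreasing function $\tau$, we call $\zeta$ *$\tau$-sparse* if any two impulse times $s<t$ satisfy $t-s\ge\tau(s)$.

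A *scheduled proximal observer* is a recursion
$$\hat x_t=\arg\min_z\Big[\tfrac12\|W_t^{-1}(z-A\hat x_{t-1})\|^2+\psi_t(y_t-c^\top z)\Big].$$
The matrices $W_t\succ0$ and the convex functions $\psi_t:\mathbb R\to\mathbb R_+$, with $\psi_t(0)=0$, are arbitrary but fixed in advance. This includes all five robust losses of [1], with constant, Riccati or any other precomputed weights.

Put $k_t=W_t^2c$, and let $\phi_t(r)$ be the unique solution $s$ of $s\in\partial\psi_t(r-c^\top k_t\,s)$. The optimality condition shows that $e_t=x_t-\hat x_t$ obeys
$$e_t=Ae_{t-1}-k_t\,\phi_t(c^\top Ae_{t-1}+\nu_t+\zeta_t).\tag{1}$$
The map $(c^\top k_t)\phi_t$ is the identity minus a scalar proximal operator. It is therefore nondecreasing and 1-Lipschitz, and it vanishes at 0.

Conversely, any $k$ with $\mu=c^\top k\in(0,1]$ can be realized in (1) together with $\phi=\mathrm{Sat}_h$. Take $W^2=kk^\top/\mu+I-cc^\top$. If $\mu<1$, use the Huber loss with $\psi'(r)=\mathrm{Sat}_h(r/(1-\mu))$. If $\mu=1$, use $\psi=h|\cdot|$. We call this a *step with gain $k$ and threshold $h$*.

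**Definition 1.** An observer is *secure for $\tau$* if there is $\delta>0$ with the following property. For each $R$, the errors $e_t$ are bounded uniformly over all $t$, all $\|e_0\|\le R$, all $\nu$ with $\sup|\nu_s|\le\delta$, and all $\tau$-sparse $\zeta$.

**Problem.** For which $n$ and $\tau$ does a secure scheduled proximal observer exist?

The data contain enough information as soon as $\tau\ge3n$. Indeed, one can reconstruct the state from each of the last three blocks of $n$ samples and take the coordinatewise median.

## 3 An obstruction for three or more integrators

**Theorem 1.** *Let $n\ge3$, $\tau_0\ge1$ and $\tau(t)=\tau_0(\log(t+3))^{1/5}$. No scheduled proximal observer is secure for $\tau$.*

Throughout this section we suppose, for contradiction, that an observer is secure with noise level $2\delta$.

### 3.1 Reachable sets

Taking $e_0=0$, $\nu=0$ and a single impulse shows that the segments $k_t\phi_t(\mathbb R)$ are uniformly bounded. We rescale each pair $(k_t,\phi_t)$ so that $\phi_t(\mathbb R)$ has length 1 and $\|k_t\|\le M$. A zero correction is represented by $k_t=0$. In this section and in Lemma 5, constants depend only on $n,M,\delta,\tau_0$.

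Set $z_t=A^{-t}e_t$, $b_t=A^{-t}k_t$ and $c_t=(A^t)^\top c=\big(\binom t0,\dots,\binom t{n-1}\big)^\top$. Then
$$z_t=z_{t-1}-b_t\phi_t(c_t^\top z_{t-1}+\nu_t+\zeta_t).$$
We have $\mu_t:=c_t^\top b_t\in[0,M]$ and $|c_t^\top b_s|\le C(1+|t-s|)^{n-1}$. For $t\ge1$ we also have $\|b_t\|\le Ct^{n-1}$ and $t^{n-1}/C\le\|c_t\|\le Ct^{n-1}$. If integers $s_1<\dots<s_n$ have gaps at least $h\ge1$, Vandermonde's formula gives
$$|\det(c_{s_1},\dots,c_{s_n})|=\prod_{i<j}\frac{s_j-s_i}{j-i}\ge h^{n(n-1)/2}\ge h^n.\tag{2}$$
The last inequality uses $n\ge3$.

Let $\sigma_t=-\phi_t(\mathbb R)b_t$, a segment containing 0. A *$t$-slab* is a set $\{z:|c_t^\top z-y|\le\delta\}$. Let $m_t(S)$ be the supremum of the volumes that $S$ has in $t$-slabs. All sets below are bounded and $\sigma$-compact.

**Lemma 1.** *Let $S$ be a set of values of $z_{t-1}$. Each of the following moves produces a set of values of $z_t$ contained in $S+\sigma_t$. Moves (b) and (c) use $\zeta_t=0$ and $|\nu_t|\le\delta$.*

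*(a) The impulse move produces $S+\sigma_t$. For every seminorm $p$,*
$$|S+\sigma_t|\ge\Big(1+\frac{p(b_t)}{1+\operatorname{diam}_pS}\Big)|S|.$$

*(b) The smooth move applies a map $F_t$, independent of $S$, with $|F_t(S)|\ge|S|-\frac{\mu_t}{2\delta}m_t(S)$.*

*(c) The rounding move produces a set of volume at least $|S|/C$.*

**Proof.** Assume $b_t\ne0$, and measure lengths on lines parallel to $b_t$ in units of $b_t$.

(a) On each such line meeting $S$, the set has length at most $\operatorname{diam}_pS/p(b_t)$. Adding $\sigma_t$ increases this length by at least 1.

(b) Let $\bar\phi(r)$ be the mean of $\phi_t$ over $[r-\delta,r+\delta]$. It equals $\phi_t(r+\nu)$ for some $|\nu|\le\delta$. Put $F_t(z)=z-b_t\bar\phi(c_t^\top z)$. On each line this map is $C^1$ with derivative $1-\mu_t\bar\phi'\ge0$, so
$$|F_t(S)|=|S|-\mu_t\int_S\bar\phi'(c_t^\top z)\,dz.$$
Now $2\delta\bar\phi'(r)$ is the mass of $[r-\delta,r+\delta]$ under the probability measure $d\phi_t$. Fubini's theorem gives the bound.

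(c) Choose $\nu_t$ to round $c_t^\top z$ to $2\delta\mathbb Z$. The resulting map is a translation on each rounding cell and changes $c_t^\top z$ by at most $M$. A point therefore has at most $M/\delta+2$ preimages. ∎

### 3.2 A potential for reachable sets

Let $R$ be a radius to be chosen later, and put $\delta_t=\delta t/(t+1)$. A *configuration* is a pair $(S,t)$, with $|S|>0$, such that every point of $S$ is the value $z_t$ of a trajectory satisfying the following conditions:

- $\|z_0\|\le R+\delta_t$, and $|\nu_s|\le\delta+\delta_t$ for $s\le t$;
- the impulses up to time $t$ remain $\tau$-sparse when one is added at time $t+1$.

Define
$$\Pi_t(S)=\min\prod_{i=0}^n(1+\operatorname{diam}_{p_i}S),$$
where $p_0=\|\cdot\|$, $p_i=|c_{s_i}^\top\cdot|$ for $i\ge1$, and the minimum is over integers $-n<s_1<\dots<s_n\le t$. By (2), the factors with $i\ge1$ have product at least $|S|$. The potential is
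$$\Phi(S,t)=\log|S|-\beta_t\log\Pi_t(S),\qquad \beta_t=\frac1{12(n+1)\tau(t)}.$$
A configuration is *large* if $\Phi\ge\Phi_0$, where $\Phi_0$ is a sufficiently large constant independent of $R$. With $D=1+\operatorname{diam}S$, it is *early* if $t\le D^{4n}$ and *late* otherwise. We will show that every large configuration is followed by another at a later time.

Call $(S,t_0)$ a *starting pair* if it satisfies the definition of a configuration with $\delta_{t_0+1}$ in place of $\delta_{t_0}$. Fix seminorms attaining $\Pi_{t_0}(S)$, and put
$$d_i(t)=1+\operatorname{diam}_{p_i}S+\sum_{t_0<s\le t}p_i(b_s),\qquad \Gamma_t=\sum_{i=0}^n\log\frac{d_i(t)}{d_i(t_0)}.$$
Every $S'\subset S+\sigma_{t_0+1}+\dots+\sigma_t$ satisfies
$$\log\Pi_t(S')\le\log\Pi_{t_0}(S)+\Gamma_t.\tag{3}$$
By Lemma 1(a), an impulse move at time $t$ multiplies volume by at least $\exp((\Gamma_t-\Gamma_{t-1})/(n+1))$. Hence, for any $T$ and $q$, some residue class modulo $q$ has the following property. Impulse moves at its times in $(t_0,T]$ multiply volume by a total factor of at least
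$$\exp\frac{\Gamma_T}{(n+1)q}.\tag{4}$$

For $X\subset S$, let $\mathcal R_t$ be the set reachable from $X$ at time $t$ with $|\nu|\le\delta$ and $\tau$-sparse impulses. Put
$$\ell_t=\frac{\mu_t}{2\delta}\,m_t(\mathcal R_{t-1}).$$
This bounds the volume lost in a smooth move at time $t$.

**Lemma 2.** *There is a constant $C_1$ with the following property. Let $(S,t_0)$ be a starting pair, $X\subset S$, and $t_0\le t'\le t_1\le t'+4\tau(t_1)$. Suppose that*
$$|X|-\sum_{t_0<t\le t'}\ell_t\ge|S|/2,\qquad \Gamma_{t_1}\ge C_1\tau(t_1)^2.$$
*Then some later configuration has potential at least $\Phi(S,t_0)+1$.*

**Proof.** Put $T_0=t_1$ and $T_{j+1}=T_j+\lceil\tau(T_j)\rceil$. Then $\log(T_j+3)\le C(j+1)\log(t_1+3)$. Since $\Gamma_t=O(\log t)$, there is a first $m$ with $\Gamma_{T_{m+1}}\le2\Gamma_{T_m}$. Write $T=T_m$ and $q=\lceil\tau(T)\rceil$. We have
$$\Gamma_T\ge2^mC_1\tau(t_1)^2\ge\frac{C_12^m\,\tau(T)^2}{C(m+1)^2}.$$
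Apply the impulses of (4). At the other times use smooth moves up to $t'$, and rounding moves from then until $T+q$. There are at most $6(m+1)\tau(T)$ rounding moves. The result is a configuration, and by (3) the potential has increased by at least
$$\frac{\Gamma_T}{2(n+1)\tau(T)}-2\beta_T\Gamma_T-C(m+1)\tau(T)=\frac{\Gamma_T}{3(n+1)\tau(T)}-C(m+1)\tau(T).$$
This exceeds 1 when $C_1$ is large. ∎

### 3.3 Growth of the potential: late case

**Lemma 3.** *A large late configuration $(S,t_0)$ is followed by a large configuration at a later time.*

**Proof.** Take $X=S$. Let $t_1\le\infty$ be the first time with $De^{\Gamma_{t_1}}>t_1^{1/(2n)}$. A set of diameter at most $t^{1/(2n)}$ meets $\{|c_t^\top z-y|\le a\}$ in volume at most $Cat^{1/2}/\|c_t\|\le Cat^{-3/2}$. Hence $\sum_{t_0<t\le t_1}\ell_t\le C\le|S|/2$.

If $t_1$ were infinite, smooth moves would produce at every time $t$ a set of volume at least $|S|/2$ and diameter at most $t^{1/(2n)}$. Security confines these sets to $\{|c_t^\top z|\le a\}$ for a fixed $a$, contradicting the same volume bound.

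So $t_1$ is finite. Since $t_1>D^{4n}\ge|S|\ge e^{\Phi_0}$, we get $\Gamma_{t_1}\ge\frac1{4n}\log t_1\ge C_1\tau(t_1)^2$. Apply Lemma 2 with $t'=t_1$. ∎

### 3.4 Growth of the potential: early case

**Lemma 4.** *A large early configuration $(S^-,t_0)$ is followed by a large configuration at a later time.*

**Proof.** *Step 1: thickening.* Put $\Pi^-=\Pi_{t_0}(S^-)$ and $\varrho=(\Pi^-)^{-C_2}$, with $C_2\ge2$ a large constant. Let $S$ be the union of the closed cubes of the grid $\varrho\mathbb Z^n$ that meet $S^-$.

Replacing $(z_s,\nu_s)$ by $(z_s+h,\nu_s-c_s^\top h)$ turns a trajectory into a trajectory. Since $t_0\le(\Pi^-)^{4n}$, the margin $\delta_{t_0+1}-\delta_{t_0}$ accommodates every $\|h\|\le\sqrt n\varrho$. So $(S,t_0)$ is a starting pair. For the same reason, $\Pi=\Pi_{t_0}(S)$ satisfies $\log\Pi\le\log\Pi^-+1/\Pi^-$.

Write $V=|S|$, $v=\log V\ge\Phi_0$, $\tau=\tau(t_0)$ and $\beta=\beta_{t_0}$. As $V\le\Pi\le2\Pi^-$, we have $\Phi(S,t_0)\ge\Phi_0-2/V$. It therefore suffices to raise the potential by $2/V$.

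The potential is positive and the configuration is early. Hence $\tau^5\le C\log\Pi$ and
$$\log\Pi\le C\tau v,\qquad \tau^4\le Cv.\tag{5}$$
Set $q=\lceil2\tau\rceil$ and $\eta=V^{-\beta/(2n)}$. By (5), the quantity $\log(1/\eta)=v/(24n(n+1)\tau)$ exceeds any fixed multiple of $\tau^2\log(2\tau)+\log v$ when $\Phi_0$ is large. We use this repeatedly.

Let $H+1$ be the first time $t>t_0$ at which $\tau(t)>2\tau$ or $\Gamma_t\ge C_1\tau(t)^2$. For $t\le H$ we have $\tau(t)\le q$, $\Gamma_t\le C\tau^2$ and $\log(t+3)\le C\tau v$.

*Step 2: concentration in one slab.* Take $X=S$ for now. Suppose that for some $t\in(t_0,H-q]$, a $t$-slab meets $\mathcal R_{t-1}$ in volume at least $\eta V$. Apply rounding moves to this intersection at times $t,\dots,t+q$. We obtain a configuration of volume at least $C^{-q-1}\eta V$, whose diameter in $|c_t^\top\cdot|$ is at most $Cq^n$.

One of $d_1(t_0),\dots,d_n(t_0)$ is at least $V^{1/n}$. Replace its seminorm by $|c_t^\top\cdot|$ in the definition of $\Pi$. The potential then increases by at least
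$$\log\eta-Cq+\beta\big(v/n-\Gamma_H-\log(Cq^n)\big)\ge\frac{\beta v}{2n}-C\tau\ge1,$$
and we are done. We may thus assume that, for every $X\subset S$,
$$\ell_t\le C\mu_t\eta V\qquad(t_0<t\le H-q).\tag{6}$$

*Step 3: choice of a scale.* Put
$$Y_t=\varrho^2B+\sum_{t_0<s\le t}[-b_s,b_s],\qquad \bar\omega_t=\max_{h\in Y_t}\omega_S(h)/V.$$
Since $S$ is a union of grid cubes, $\bar\omega_{t_0}\le\sqrt n\varrho\le1/V$.

Let $\Lambda=\eta^{-1/(8n)}$ and $u_0=t_0$. Let $u_{i+1}\le\infty$ be the first time $t$ with $Y_t\not\subset\Lambda Y_{u_i}$. We have $Y_H\subset\Pi e^{\Gamma_H}B$, so $\log(|Y_H|/|Y_{t_0}|)\le C\tau v$. By (P2), there is an integer $i_*\le C\tau^2$ such that $u_i\le H$ implies $i<i_*$. Put $\epsilon_i=(100nq)^{i-i_*}$. Then $\log(1/\epsilon_0)\le C\tau^2\log(2\tau)$, whence
$$\epsilon_0\ge2n\eta^{1/10}\ge2/V.$$

Take the largest $i$ with $u_i\le H$ and $\bar\omega_{u_i}\le\epsilon_i$. Write $\epsilon=\epsilon_i\le1/600$ and $u=u_{i+1}$. By maximality,
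$$u\le H\ \Longrightarrow\ \bar\omega_u>100nq\,\epsilon.\tag{7}$$
From now on let
$$X=\{z\in S:\ |S\cap(z+Y_{u_i})|\ge|Y_{u_i}|/2\},\qquad Y=\Lambda Y_{u_i}.$$
Fubini's theorem gives $\int_S|(z+Y_{u_i})\setminus S|\,dz\le\epsilon V|Y_{u_i}|$, so $|S\setminus X|\le2\epsilon V$. A maximal disjoint family of translates $z+Y_{u_i}$ with $z\in X$ has at most $2V/|Y_{u_i}|$ members, and their doubles cover $X$. Therefore
$$|X+2Y|\le C\Lambda^nV=C\eta^{-1/8}V.$$

*Step 4: smooth moves lose little volume.* Let $t'=\max\{t_0,\min(H-q,u+\lfloor v\rfloor)\}$ and $\lambda=\sum_{t_0<t\le t'}\ell_t$. For $t<u$ we have $\mathcal R_{t-1}\subset X+Y$. Apply Lemma 5 of the appendix, with $\theta=\eta^{1/4}$, to the times $t\in(t_0,t']$ with $t<u$. Its volume hypothesis holds because $\theta^{-3n}\le\sqrt V$. In the notation of that lemma, $\lambda$ has three parts.

- The times $t<u$ with $w_t>C_3\theta^{-2}$ contribute at most $C\eta^{1/8}\tau vV$.
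- The other times $t<u$ have $\sum\mu_t\le nC_3\theta^{-2}$. By (6), they contribute at most $C\eta^{1/2}V$.
- The at most $v+1$ times $t\ge u$ contribute at most $Cv\eta V$, again by (6).

Hence
$$\lambda\le\eta^{1/10}V\le\epsilon V/(2n).\tag{8}$$

*Step 5: the case $u+\lfloor v\rfloor\ge H-q$.* Here $H+1-t'\le q+1\le4\tau$. If $\Gamma_{H+1}\ge C_1\tau(H+1)^2$, apply Lemma 2 with $t_1=H+1$.

Otherwise $2\tau<\tau(H+1)\le4\tau$, so $\beta_{H+1}\le\beta/2$. Apply to $X$ smooth moves up to $t'$ and rounding moves up to $H+1$. By (3) and $\log\Pi\ge v$, the potential increases by at least $\beta v/2-C\tau\ge1$.

*Step 6: the case $u+\lfloor v\rfloor<H-q$.* Some $T\in\{u,u+q,\dots\}$ satisfies $T+q\le t'$ and
$$\Gamma_{T+q}\le2\Gamma_T+\epsilon.\tag{9}$$
Otherwise $\Gamma+\epsilon$ would double $\lfloor v/q\rfloor$ times, contradicting $\Gamma_H\le C\tau^2$.

Put $X_{t_0}=X$ and, for $t_0<t\le T+q$,
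$$X_t=F_t(X_{t-1})\ \cup\ F_t\circ\dots\circ F_{t-q+2}\,(X_{t-q}+\sigma_{t-q+1}).$$
The second set is omitted when $t-q<t_0$. Each $(X_t,t)$ with $t>t_0$ is a configuration.

Let $g_t=|X_{t-1}+\sigma_t|-|X_{t-1}|$ and $a_t=|X_t|+\sum_{t_0<s\le t}\ell_s$. The sequence $a_t$ is nondecreasing, and $a_{t+q-1}-a_{t-1}\ge g_t$. With $\Delta=a_{T+q}-a_{t_0}$, summation gives
$$G:=\sum_{t_0<t\le T}g_t\le q\Delta.$$

We next show that a small $\Delta$ would make $X$ nearly translation invariant. Both $X_{t-1}$ and $F_t(X_{t-1})$ lie in $X_{t-1}+\sigma_t$, so $|X_{t-1}\setminus X_t|\le g_t+\ell_t$. It follows that
$$|X\triangle X_t|\le2G+2\lambda+\Delta\qquad(t\le T).$$
For $|\alpha|<1$, the set $X_{t-1}+\sigma_t$ contains two translates of $X_{t-1}$ that differ by $\alpha b_t$. By subadditivity, $\omega_{X_{t-1}}(\alpha b_t)\le(1+|\alpha|)g_t$ for all real $\alpha$.

Let $h\in\sum_{t_0<t\le T}[-b_t,b_t]$. Minimize $\sum|\alpha_t|g_t$ subject to $\sum\alpha_tb_t=h$. This linear program has value at most $G$, and it has an optimal solution with at most $n$ nonzero coefficients. Consequently, using (8),
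$$\omega_X(h)\le2G+n(2G+2\lambda+\Delta)\le4nq\Delta+\epsilon V.$$
Passing from $X$ to $S$ adds at most $2\epsilon V$, and the summand $\varrho^2B$ of $Y_u$ adds at most $\epsilon V$. So (7) yields $100nq\,\epsilon V<4nq\Delta+4\epsilon V$, and $\Delta\ge24\epsilon V$.

Thus $|X_{T+q}|=|X|+\Delta-\lambda\ge(1+21\epsilon)V$, and $\kappa=\log(|X_{T+q}|/V)$ is at least $16\epsilon$. Moreover, $X_{T+q}$ contains the set obtained from $X$ by the impulses of (4) and smooth moves. Since $q\le3\tau$,
$$\kappa\ge\frac{\Gamma_T}{(n+1)q}+\log(1-3\epsilon)\ge4\beta\Gamma_T-4\epsilon.$$
By (3) and (9), the potential increases by at least
$$\kappa-\beta(2\Gamma_T+\epsilon)\ge\kappa/2-3\epsilon\ge5\epsilon\ge2/V.\qquad∎$$

**Proof of Theorem 1.** For $R\ge1$ we have $\Pi_0(RB)\le CR^{n+1}$. So $(RB,0)$ is a large configuration once $R$ is large enough. Fix such an $R$. Lemmas 3 and 4 give large configurations $(S,t)$ at arbitrarily large times.

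By security, all the sets $A^tS$ lie in one ball. Since $\det A=1$, the volumes $|S|$ are bounded. An early large configuration satisfies $\tau(t)^4\le C\log|S|$, as in (5), so its time is bounded. A late one satisfies $1\le|S|=O(D^{n-1}/\|c_t\|)=O(t^{-3/2})$, so its time is bounded too. This is a contradiction. ∎

## 4 Some special schedules

### 4.1 An $\ell_1$ observer for two integrators

**Theorem 2.** *Let $n=2$, $\psi_t=|\cdot|$ and*
$$W_t^2=\begin{pmatrix}1&\frac1{t+1}\\ \frac1{t+1}&1\end{pmatrix}.$$
*This observer is secure for $\tau=3$ at every noise level $\delta$. After a time depending only on $R$ and $\delta$, the error $e_t=(p_t,u_t)$ satisfies $|p_t|\le\delta+4$, and $u_t=O(1/t)$. No estimator of any kind is secure for $\tau=2$.*

**Proof.** Equation (1) reads $p_t=p_{t-1}+u_{t-1}-s_t$ and $u_t=u_{t-1}-s_t/(t+1)$, where $s_t=\mathrm{Sat}_1(p_{t-1}+u_{t-1}+\nu_t+\zeta_t)$. So $a=p_t-(t+1)u_t$ is constant.

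Call $t$ *high* if $p_{t-1}+u_{t-1}=a+(t+1)u_{t-1}\ge\delta+1$. At other times $p_t<\delta+2$. Suppose that $t'+1,\dots,t$ are high. On this run $s_j=1$ except at impulses, so the partial sums of $s_j-1/3$ are at least $-4/3$. Summation by parts gives
$$u_t\le u_{t'}+\frac4{3(t'+1)}-\frac13\sum_{j=t'+1}^t\frac1{j+1}.$$
A high time $t+1$ requires $u_t\ge-|a|$. The run therefore ends by a time bounded in terms of $t'$ and $R$.

If moreover $t'$ is not high and $t'+1\ge3(|a|+\delta+4)$, the same inequality gives
$$p_t\le\delta+4+(t-t')\Big(\frac{\delta+4-a}{t'+1}-\frac13\Big)\le\delta+4.$$
The lower bound is symmetric, and $u_t=(p_t-a)/(t+1)$. The initial transient is uniformly bounded because $|s_t|\le1$.

For $\tau=2$, the data equal to 0 at even times and to $t$ at odd times are consistent with both $x_0=0$ and $x_0=(0,1)^\top$. These two trajectories diverge from each other. ∎

### 4.2 Nominal convergence for any number of integrators

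Let $\mathcal P$ be the space of polynomials of degree less than $n$, with a fixed inner product. The *pulse* of amplitude $a$ at the point $s$ is the linear map
$$P_s(a)f=f+a\,f(s)\,(x-s)^{n-1}.$$
Lemma 6 of the appendix provides an integer $\Omega\ge3$ and pulses at increasing integer points of $[1,\Omega)$ whose composition is
$$\mathcal G:f\mapsto\Omega^{(n-1)/2}f(x/\Omega).$$
In the rest of Section 4, the constants $C$ depend only on $n$.

**Theorem 3.** *For every $n\ge2$ there is a scheduled proximal observer such that $\|\hat x_t-A\hat x_{t-1}\|\le1$ for all data and, when $\nu=\zeta=0$, every error reaches 0 in finite time.*

**Proof.** It suffices to construct, for each $R\ge1$, finitely many steps with corrections at most 1 that map $RB$ to 0. Such stages can be concatenated. The stage starting at time $t$ is designed for a ball containing all errors $e_t$ with $\|e_0\|\le t+1$, and a zero error stays zero.

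Let $(Jf)(x)=f(2\Omega-x)$. The map $J\mathcal G^{-1}J$ is a composition of pulses at increasing integer points of $(\Omega,2\Omega-1]$. Direct substitution shows that $J\mathcal G^{-1}J\mathcal G$ is the shift $\Sigma f=f(\cdot-2\Omega+2)$. Since $P_{2\Omega-1}(a)=\Sigma P_1(a)\Sigma^{-1}$, the last pulse can be moved to the front. So $\Sigma$ is a composition of pulses at increasing integer points of $[1,2\Omega-1)$.

Take a large integer $T$ and index one period by $T<t\le(2\Omega-1)T$. Identify a vector $e$ at time $t$ with the polynomial $f$ given by $f((t+j)/T)=c^\top A^je$. Then $\|e\|/C\le\|f\|\le CT^{n-1}\|e\|$. An unsaturated step, whose gain $k$ is identified with $g$, acts by $f\mapsto f-f(t/T)g$, and $c^\top k=g(t/T)$. Reindexing for the next period applies $\Sigma^{-1}$.

For large $m\le T/2$, choose weights $|\vartheta_i|\le C/m$ with $\sum_{i=1}^m\vartheta_iQ(i)=Q(0)$ for all polynomials $Q$ of degree at most $2n-2$. Such weights exist in the form $\vartheta_i=\pi(i/m)/m$ with $\deg\pi\le2n-2$, because the matrix of the equations for $\pi$ tends to the Hilbert matrix.

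Replace each pulse $P_s(a)$ by the $m$ pulses $P_{s+i/T}(a\vartheta_i)$. In the expansion of their product, the terms of order at most one reproduce $P_s(a)$ exactly. Each higher term contains a factor $((i-i')/T)^{n-1}$. The period map is therefore $I+O((m/T)^{n-1})$. The partial products $\Psi_t$ and their inverses are bounded by $C$.

Let $\gamma_t\in\mathcal P$ represent the functional $f\mapsto(\Psi_tf)(t/T)=(\Psi_{t-1}f)(t/T)$. Add $(\theta/T)\Psi_t\gamma_t$ to the gain at every time $t$, with $\theta>0$ small. Then $c^\top k_t=\theta\|\gamma_t\|^2/T\in(0,1)$, so the step is realizable. The step multiplies $\Psi^{-1}f$ by $I-(\theta/T)\gamma_t\gamma_t^\top$.

Since $\Psi_t$ is constant for $3T/2<t\le2T$, we have $T^{-1}\sum_t\gamma_t\gamma_t^\top\succeq I/C$. For small $\theta$, the new period map thus has norm at most
$$1-\theta/C+C(m/T)^{n-1}.$$
If this is less than 1, a threshold $CRT^{n-1}$ is never reached from $RB$. The largest possible correction is then at most
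$$CRT^{n-1}\Big(\frac1{mT^{n-1}}+\frac\theta T\Big).$$
Take $m=\lceil C'R\rceil$ and $\theta=T^{2-n}/(C'R)$, with $C'$ large enough to make this at most 1. Then take $T$ so large that the period map is a contraction.

Repeating the period brings $RB$ arbitrarily close to 0. Finish with $n$ steps whose gain $k$ makes $(I-kc^\top)A$ nilpotent and whose threshold is $1/\|k\|$. Such a gain exists by observability, and taking determinants shows that $c^\top k=1$. ∎

### 4.3 A logarithmic dwell time for three integrators

**Theorem 4.** *Let $n=3$. There are constants $\tau_1,C_*$ and a scheduled proximal observer that is secure for $\tau(t)=\tau_1\log(t+3)$ at every noise level $\delta$. After a time depending only on $R$ and $\delta$, it satisfies $\|e_t\|\le\delta+C_*$.*

**Proof.** We interleave *capture* steps, which reduce large errors, with *holding* steps, which keep small errors small.

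Write $e=(p,u,a)$, $S_L=\operatorname{diag}(1/L,1,L)$ and $\|e\|_L=\|S_Le\|$. Note that $S_LAS_L^{-1}=I+N/L$. Let $b=(0,0,1)^\top$. By Lemma 6 there is a piecewise constant function $\kappa$ such that the solution of
$$\dot\Psi=(N-\kappa(s)bc^\top)\Psi,\qquad\Psi(1)=I,$$
satisfies $\Psi(\Omega)=S_\Omega^{-1}$.

Put $\gamma=\Psi^\top c$. By observability, $\int_1^\Omega\gamma\gamma^\top\succ0$. Hence there are constants $\theta>0$ and $\alpha\in(0,1/2)$ such that, for every $U\ge1$, the solution of $\dot\Theta=-(\theta/U)\gamma\gamma^\top\Theta$ with $\Theta(1)=I$ has $\|\Theta(\Omega)\|\le1-2\alpha/U$.

*The schedule.* Fix a large integer $K$, and put $\tau_1=5K^4$. A *main block* with parameters $(T,U)$ has $(\Omega-1)T$ steps. Set
$$L=\frac{T}{\sqrt{K^2+U/\log T}},\qquad h=K^{-3},\qquad d=K^4\log T.$$

- Each even step is a holding step, with gain $(1,2/L,1/L^2)^\top$ and threshold $h$.
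- Each odd step $j$ is a capture step. Its threshold is $C_0UT$, for a large constant $C_0$ independent of $K$. Its gain is given by $S_Tk=2T^{-2}\big(\kappa b+(\theta/U)\Psi\gamma\big)$, evaluated at $s=1+j/T$.

An *epoch* starting at time $t_*$ runs main blocks with parameters
$$T_i=\Omega^it_*^5,\qquad U_0=t_*^9,\qquad U_{i+1}=U_i(1+1/\log T_i)-\alpha,$$
as long as $U_i>2$. This process stops, because $\log T_i\ge i+1$ makes $U_i/(i+1)$ decrease by at least $\alpha/(i+2)$. For the first $i$ with $U_i\le2$, the epoch ends with a *final block* of $KT_i$ holding steps, with $T=L=T_i$ and $h=K$.

Epochs follow one another from a large initial time on. Before that time, use any steps with bounded corrections. Below, $t_*$ is assumed large in terms of $K$, $R$ and $\delta$.

A block starting at time $t$ has $T\le(t+3)^5$, so its impulses are at least $d$ apart. From $U_i\le(i+1)U_0$ we get $L\ge\Omega^i\sqrt{t_*/2}\ge d$. A capture gain has components of size at most $C/(UT)$, $C/(UT^2)$ and $C/T^3$, and $0<c^\top k<1$. So all corrections are bounded by $CK$. In particular $\|e_{t_*}\|\le t_*^4$, and $\|e_{t_*}\|_{T_0}\le U_0$.

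*Capture.* Suppose that $\|e\|_T\le U$ at the start of a main block. Without noise, saturation or holding steps, $S_Te$ follows the transition matrix $\Psi\Theta$ up to an error $CU/T$. There are three further contributions to the deviation.

- Dense noise contributes at most $C\delta/T$.
- There are at most $CT/d$ impulses. At a capture step, each contributes at most $CU/T$.
- The holding steps contribute at most $ChT^2/L^2=C(1/K+KU/d)$.

For large $K$, the total deviation is at most $\alpha+U/\log T\le U$, in both $\|\cdot\|_T$ and $\|\cdot\|_{\Omega T}$. By induction on the steps, capture steps without an impulse then never saturate. Since $\Psi(\Omega)=S_\Omega^{-1}$, the block ends with $\|e\|_{\Omega T}\le U(1+1/\log T)-\alpha$. Consequently every final block starts with $\|e\|_L\le2$.

*Holding.* Index the errors from the start of a block of either type, and suppose that $\|e_0\|_L\le h/\sqrt K$. We prove by induction on $j$ that $\|e_j\|_L\le h/10$.

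Under this bound at earlier steps, the prediction changes $p$ by at most $h/10$. So does a capture correction without an impulse, since $T\ge KL$ in a main block. If $|p|\ge\delta+2h$, a holding correction without an impulse reduces $|p|$ by $h$. An impulse costs at most $C(1+h)$, and $C(1+h)/d\le h/20$. At least every second step is a holding step, so
$$|p_j|\le\max(|p_0|-hj/4,\ \delta)+C(1+h).\tag{10}$$

The vector $\chi=(u-2p/L,\ La-p/L)^\top$ is unchanged by holding corrections. Under prediction it becomes
$$\Big(I+\frac1L\begin{pmatrix}-2&1\\-1&0\end{pmatrix}\Big)\chi-\frac p{L^2}\begin{pmatrix}3\\2\end{pmatrix}.$$
The $j$-th power of the matrix acting on $\chi$ has norm at most $Ce^{-j/(2L)}$. In the norm $\|\cdot\|_L$, a capture correction without an impulse is at most $Ch/T\le C/(K^4L)$. With an impulse it is at most $C(1+UL^2/T^2)/L\le Cd/(K^4L)$. Impulses are at least $d$ steps apart, and $d\le L$. Variation of constants and (10) give
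$$\|e_j\|_L\le Ce^{-j/(2L)}\|e_0\|_L+\frac{C(\delta+1+h)}L+\frac C{K^4}.$$
This closes the induction.

Every block lasts at least $KL$ steps. It therefore ends with $\|e\|_L\le CK^{-4}$ and $|p|\le\delta+CK$.

If the next block is a main block, its scale $L'$ is at most $CL$. Within an epoch this follows from $U_{i+1}\ge U_i/2$. At a new epoch starting at $t_*'$, it follows from $L'\le\sqrt{5t_*'\log t_*'}$ and $t_*'\le(K+2)L$. Hence
$$\|e\|_{L'}\le CK^{-4}+(\delta+CK)/L'\le K^{-7/2},$$
which is the hypothesis for that block. Final blocks satisfy their hypothesis by the capture estimate.

So the holding estimates apply to every block from a sufficiently late final block onwards, and they give $\|e_t\|\le\delta+CK$. Earlier errors are uniformly bounded because the corrections are bounded. ∎

## 5 Conclusion

Scheduling the weights of a proximal observer gives global nominal convergence with bounded corrections for every integrator chain, and optimal tolerance of impulses for two integrators. From three integrators on, no schedule withstands impulses at any fixed dwell time. A secure design must then use something beyond the current estimate and residual, such as stored measurements or parameters adapted to past data.

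Several questions remain open. For $n=3$, the critical exponent of $\log t$ lies between $1/5$ and $1$, and we have not determined it. For $n\ge4$ we have no sufficient dwell time. The lower bound uses an arbitrarily small but nonzero dense noise. Finally, Theorems 3 and 4 are existence results, and their constants are not intended for implementation.

## Appendix: some technical results

The first lemma uses the notation of Section 3. Its counting argument is in the spirit of the Loomis–Whitney inequality [13].

**Lemma 5.** *There is a constant $C_3$ with the following property. Let $Y$ be a symmetric convex body and $\mathcal T$ a finite set of times with $\sum_{t\in\mathcal T}[-b_t,b_t]\subset Y$. Put $w_t=\max_{z\in Y}c_t^\top z$. Then $\sum_{\mathcal T}\mu_t/w_t\le n$. Moreover, if $0<\theta<1$ and $X$ is compact with $|X|\ge C_3\theta^{-3n}$, then*
$$\sum_{t\in\mathcal T:\ w_t>C_3\theta^{-2}}\mu_t\,m_t(X+Y)\le C\theta\,|X+2Y|\,\log\big(2+\max_{\mathcal T}w_t\big).$$

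**Proof.** The first claim follows from $\mu_t\le w_t\|b_t\|_Y$ and (P3).

Take a maximal disjoint family $z_j+Y/2$, $1\le j\le J$, with centres in $X+Y$. The *cells* $z_j+Y$ cover $X+Y$, and
$$|X|\le J|Y|\le2^n|X+2Y|.$$
By (P1), a cell meets a $t$-slab in volume at most $n\delta|Y|/w_t$. Call $t$ *heavy* if some $t$-slab meets at least $\theta J$ cells. The other times contribute at most $n^2\delta\theta J|Y|$ to the sum.

We claim that for $w\ge C_3\theta^{-2}$, at most $\theta w$ heavy times have $w<w_t\le2w$. Each such dyadic class then contributes at most $Mn\delta\theta J|Y|$, and the lemma follows.

Suppose that the claim fails. With $C_3\ge4n$, we can choose $m=\lceil n/\theta\rceil$ of these times with gaps at least
$$h=\lfloor\theta w/m\rfloor\ge\theta^2w/(4n)\ge1.$$
For each of them choose a slab meeting at least $\theta J$ cells. If cell $j$ meets $r_j$ of the chosen slabs, then
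$$\sum_j\binom{r_j}n\ge\sum_j(r_j-n+1)\ge J.$$
So there are $n$ slabs and at least $J/m^n$ cells that meet all $n$ of them. By (2), these cells lie in a parallelepiped of volume at most $C(w/h)^n\le C\theta^{-2n}$. Their halves are disjoint, so $|X|\le J|Y|\le C\theta^{-3n}$, with $C$ independent of $C_3$. This is a contradiction when $C_3$ is large. ∎

The second lemma is a pole assignment by memoryless gains, in the spirit of [9].

**Lemma 6.** *Let $n\ge2$. There are an integer $\Omega\ge3$ and pulses at increasing integer points of $[1,\Omega)$, starting at 1, whose composition is $f\mapsto\Omega^{(n-1)/2}f(x/\Omega)$.*

*For $n=3$, there is also a piecewise constant $\kappa$ on $[1,\Omega]$ for which $\dot\xi=(N-\kappa(s)bc^\top)\xi$, with $b=(0,0,1)^\top$, has transition matrix $\operatorname{diag}(\Omega,1,1/\Omega)$.*

**Proof.** Let $(\mathcal Df)(x)=\rho^{-(n-1)/2}f(\rho x)$. Put $m=n-1$ for odd $n$ and $m=n/2$ for even $n$. Consider
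$$Q=\mathcal DP_1(a_m)\cdots\mathcal DP_1(a_1),\qquad\det Q=1.$$
In the monomial basis, $\rho^{-k(n-k)/2}\bigwedge^k\mathcal D$ is polynomial in $1/\rho$. At $1/\rho=0$ it is the coordinate projection onto $x^{n-k}\wedge\dots\wedge x^{n-1}$. The corresponding principal minor of $P_1(a)$ is $1+aR_k$, where
$$R_k=\sum_{i<k}(-1)^i\binom{n-1}i=(-1)^{k-1}\binom{n-2}{k-1}.$$
After normalization, the equations $\operatorname{tr}\bigwedge^kQ=0$, $1\le k\le m$, therefore reduce at $1/\rho=0$ to
$$\prod_{i=1}^m(1+a_iR_k)=0.$$
The numbers $R_1,\dots,R_m$ are nonzero and distinct. Hence $a_i=-1/R_i$ is a solution, and its Jacobian is diagonal and invertible. The implicit function theorem gives a solution for every large integer $\rho$.

For even $n$, consider the nondegenerate skew form $\langle f,g\rangle=\sum_j(-1)^jf^{(j)}g^{(n-1-j)}$, which does not depend on the evaluation point. It is preserved by $\mathcal D$. It is also preserved by $P_1(a)$, because $\langle f,(x-1)^{n-1}\rangle=(n-1)!\,f(1)$. So $Q$ is symplectic, and its characteristic polynomial is reciprocal.

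For either parity, that polynomial is thus $z^n+(-1)^n$, and $Q^{2n}=I$. Now $\mathcal D^{-j}P_1(a)\mathcal D^j$ is a pulse at $\rho^j$. Moving the dilations to the left in $Q^{2n}=I$ shows that suitable pulses at $1,\rho,\dots,\rho^{2nm-1}$ compose to $\mathcal D^{-2nm}$. This is the first claim, with $\Omega=\rho^{2nm}$.

For $n=3$, replace $P_1(a)$ by the flow of $\partial_sf=(a/\varepsilon)f(s)(x-s)^2$ over $1\le s\le1+\varepsilon$. This flow has determinant 1. After rescaling $s$, it is smooth in $(a,\varepsilon)$ and equals $P_1(a)$ at $\varepsilon=0$. The same implicit function argument therefore applies for small $\varepsilon>0$. Writing the resulting flow in the coordinates $\xi=(f(s),f'(s),f''(s))$ gives the second claim. ∎
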